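\documentclass[11pt]{article}
\usepackage[numbers,compress]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sG}{\mathscr{G}}
\title{Label Noise SGD Without a \L ojasiewicz Inequality:\\ Sharp Rates for Implicit Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Damian, Ma and Lee proved that SGD with label noise reaches an $(\epsilon,\gamma)$-stationary point of $\frac1\lambda L+R$. Here $L$ is the training loss, $R$ measures sharpness, and $\lambda$ is the effective noise level. Their theorem assumes a Kurdyka--\L ojasiewicz (KL) inequality with exponent $\delta\le 1/2$, and its rate $\epsilon^{-2-2/\delta}$ deteriorates without bound as $\delta\to0$. We remove this assumption. For every smooth model initialized at loss $O(\lambda)$, the choice $\lambda=\tilde\Theta(\min(\epsilon^{12},\epsilon^2\gamma^2))$ makes $99\%$ of the first $\tilde\Theta(\eta^{-1}(\epsilon^{-14}+\epsilon^{-4}\gamma^{-2}))$ iterates $(\epsilon,\gamma)$-stationary, where $\eta$ is the learning rate. Both the noise level and the number of steps are optimal for this algorithm in the worst case, up to logarithms. When a KL inequality does hold, the rate in $\epsilon$ becomes $\epsilon^{-2-12/(1+5\delta)}$, which improves the earlier rate for every $\delta$. For $\delta>1/3$ and a start at a global minimizer we obtain $\epsilon^{-4}$, where the earlier bound was at best $\epsilon^{-6}$.
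\end{abstract}

\section{Introduction}

An overparametrized model fits its training data in many ways, and the noise of the optimizer influences which fit is returned. Label noise SGD is a basic model of this effect, because its noise persists after the training loss has vanished. \citet{blanc} showed that over short times this noise moves the parameters toward flatter minimizers.

\citet{dml} turned the local statement into a global and quantitative one. They identified a regularizer $R$ that is valid for large learning rates, and proved that the algorithm visits an approximate stationary point of $L+\lambda R$. Their proof uses a KL inequality $L\le\mu\|\nabla L\|^{1+\delta}$ to keep the loss at a sequence of reference points polynomially smaller than $\lambda$. As they explain in their Appendix A, the error in their coupling exceeds the regularizing drift once this loss is of order $\lambda$. Accordingly, their exponent blows up as $\delta\to0$, and smooth models without a KL inequality are not covered.

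Other global results rely on more structure. \citet{lwa}, building on \citet{katz}, found the limit of the whole trajectory as $\eta\to0$, assuming that the minimizers form a manifold with nondegenerate normal Hessian. \citet{haochen} and \citet{gatmiry} treat specific architectures. For related perturbed gradient methods, \citet{ahn} give iteration bounds under a Polyak--\L ojasiewicz (PL) inequality, which is the case $\delta=1$. To our knowledge, the theorem of \citet{dml} has remained the best non-asymptotic guarantee for label noise SGD on general models.

We show that smoothness alone gives a polynomial rate, and we determine its exponent. The same proof improves the rate under every KL exponent. It also shows that most iterates are stationary, where the earlier theorem produced one. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Assumption on $L$ & \citet{dml} & This paper\\
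\midrule
no KL inequality & no guarantee & $\epsilon^{-14}$, with a matching lower bound\\
KL, $0<\delta\le1/2$ & $\epsilon^{-2-2/\delta}$ & $\epsilon^{-2-12/(1+5\delta)}$\\
KL, $\delta=1/3$ & $\epsilon^{-8}$ & $\epsilon^{-13/2}$\\
KL, $\delta>1/3$, and $L(\theta_0)=O(\lambda^2)$ & $\epsilon^{-6}$ at best & $\epsilon^{-4}$\\
\bottomrule
\end{tabular}
\caption{Number of steps for $\gamma=\epsilon$ and constant $\eta$, up to logarithms.}
\label{tab}
\end{table}

Section~\ref{sec:setup} gives the setting and the theorems. Section~\ref{sec:sketch} reduces the upper bound to two lemmas, Section~\ref{sec:lower} describes the hard instance, and Section~\ref{sec:disc} interprets the results. The appendices contain all remaining proofs.

\section{Problem Setup and Main Result}\label{sec:setup}

\subsection{Notation}

We work in the regression setting of \citet{dml}. The prediction on example $i\in[n]$ is $f_i(\theta)$, where $\theta\in\R^d$, and its label is $y_i$. Put
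\[
r(\theta)=n^{-1/2}(f_i(\theta)-y_i)_{i\in[n]},\qquad L=\tfrac12\|r\|^2,\qquad J=Dr,\qquad G=J^TJ .
\]
We write $g_a$ and $H_a$ for the gradient and Hessian of the coordinate $r_a$. Then $\nabla L=J^Tr$ and $\nabla^2L=G+E$, where $E=\sum_ar_aH_a$.

At each step, label noise SGD draws indices $i_1,\dots,i_B\in[n]$ and perturbations $\varepsilon_1,\dots,\varepsilon_B\in\{-\sigma,\sigma\}$, all independent and uniform, and sets
\[
\theta_{k+1}=\theta_k-\frac\eta B\sum_{b=1}^B\bigl(f_{i_b}(\theta_k)-y_{i_b}-\varepsilon_b\bigr)\nabla f_{i_b}(\theta_k).
\]
Let $\lambda=\eta\sigma^2/B$ and $\omega=\sqrt{\eta\lambda}$. With $r=r(\theta_k)$ and the standard basis $(e_i)$ of $\R^n$, the update is
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\eta\nabla L(\theta_k)+\omega J(\theta_k)^Tz_k,\qquad
z_k=\frac1{\sigma\sqrt B}\sum_{b=1}^B\bigl(\sqrt n\,\varepsilon_be_{i_b}+r-nr_{i_b}e_{i_b}\bigr).
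\end{equation}
Given the past, $z_k$ has mean zero and covariance $I+\sigma^{-2}(n\operatorname{diag}(r)^2-rr^T)$.

\begin{assumption}[Smoothness]\label{a:smooth}
Each $f_i$ is $C^3$, and $f_i$, $\nabla f_i$, $\nabla^2f_i$ have Lipschitz constants $\ell_f$, $\rho_f$, $\kappa_f$.
\end{assumption}

\begin{assumption}[Learning rate]\label{a:eta}
For some $\nu\in(0,1)$ we have $\eta\ell_f^2\le2-\nu$.
\end{assumption}

These are the first two assumptions of \cite{dml}. We have made explicit the third derivative that is needed to define $\nabla R$. The next assumption is optional.

\begin{assumption}[KL with exponent $\delta$]\label{a:kl}
For $\delta\in(0,1]$: there are $\mu,\epsilon_{KL}>0$ such that $L(\theta)\le\mu\|\nabla L(\theta)\|^{1+\delta}$ whenever $L(\theta)\le\epsilon_{KL}$. For $\delta=0$: nothing is assumed.
\end{assumption}

Let $\zeta$ be the failure probability and $C_0$ the initialization parameter in Theorem~\ref{thm:main}. A \emph{constant} is a polynomial in
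\[
n,\ d,\ \ell_f,\ 1/\ell_f,\ \rho_f,\ \kappa_f,\ 1/\nu,\ 1/\sigma,\ C_0,\ \log\bigl(2+\tfrac1{\eta\lambda\zeta}\bigr),
\]
and also in $\mu$ and $1/\epsilon_{KL}$ if $\delta>0$. The polynomial may depend on $\delta$ only. The symbols $\lesssim$ and $O(\cdot)$ hide constants, so that $\eta\lesssim1$ and $\log(1/\lambda)\lesssim1$. We add a tilde in summaries as a reminder of the logarithms. An expression $J^TO(c)$ means $J^Tw$ for some $w$ with $\|w\|\lesssim c$.

\subsection{The Regularizer and $(\epsilon,\gamma)$-Stationary Points}

The regularizer and the notion of stationarity are those of \cite{dml}. On the open set where $\eta\nabla^2L\prec2I$, let
\[
R(\theta)=-\frac1{2\eta}\tr\log\Bigl(I-\frac\eta2\nabla^2L(\theta)\Bigr),\qquad\tilde L=L+\lambda R .
\]

\begin{definition}
A point $\theta$ is $(\epsilon,\gamma)$-stationary for $\frac1\lambda\tilde L$ if it lies within distance $\gamma$ of a point $\theta^*$ with $\|\nabla\tilde L(\theta^*)\|\le\lambda\epsilon$. We call such a $\theta^*$ $\epsilon$-stationary.
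\end{definition}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:kl} hold with $\delta\in[0,1]$, and let $\epsilon,\gamma,\zeta\in(0,1]$. There is a constant $K$ with the following property. Suppose that $L(\theta_0)\le C_0\lambda^{1+\delta}$ and
\begin{equation}\label{eq:lambda}
\lambda\le K^{-100}\min\bigl\{\epsilon^{12/(1+5\delta)},\ (\epsilon\gamma)^{2/(1+\delta)},\ \gamma^2\bigr\},\qquad T=\Bigl\lceil\frac K{\eta\lambda\epsilon^2}\Bigr\rceil .
\end{equation}
Then, with probability at least $1-\zeta$, at least $0.99\,T$ of the iterates $\theta_0,\dots,\theta_{T-1}$ are $(\epsilon,\gamma)$-stationary for $\frac1\lambda\tilde L$.
\end{theorem}

Theorem 1 of \cite{dml} covers $0<\delta\le1/2$, with $\lambda=\tilde\Theta(\min(\epsilon^{2/\delta},\gamma^2))$ and $T=\tilde\Theta(\eta^{-1}\lambda^{-1-\delta})$. Its initialization condition is equivalent to ours because $r$ is Lipschitz. Up to constants, its $\lambda$ satisfies \eqref{eq:lambda}, and our $T$ is then no larger than its $T$. Since $12/(1+5\delta)<2/\delta$, we may also take $\lambda$ larger, which shortens the run.

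\begin{corollary}\label{cor}
Under Assumptions~\ref{a:smooth} and~\ref{a:eta}, the conclusion of Theorem~\ref{thm:main} holds in each of the following cases.
\begin{enumerate}[label=(\roman*),nosep]
\item $L(\theta_0)=O(\lambda)$, $\lambda=\tilde\Theta(\min(\epsilon^{12},\epsilon^2\gamma^2))$ and $T=\tilde\Theta(\eta^{-1}(\epsilon^{-14}+\epsilon^{-4}\gamma^{-2}))$.
\item KL holds with some $\delta>1/3$, $L(\theta_0)=O(\lambda^2)$, $\lambda=\tilde\Theta(\min(\epsilon^2,\gamma^2))$ and $T=\tilde\Theta(\eta^{-1}(\epsilon^{-4}+\epsilon^{-2}\gamma^{-2}))$.
\end{enumerate}
\end{corollary}

Part (i) is the case $\delta=0$. Part (ii) is the case $\delta=1$, because KL with any $\delta>1/3$ implies KL with $\delta=1$ (Lemma~\ref{lem:gap}). The next theorem shows that part (i) is sharp.

\begin{theorem}\label{thm:lower}
There are absolute constants $\lambda_0,\eta_0,\gamma_0>0$ such that the following holds. Let $\sigma=1$, $\eta\le\eta_0$, $\lambda=\eta/B\le\lambda_0$, $\epsilon\in(0,1]$, $\gamma\in(0,\gamma_0]$ and $\Lambda=\log^2(1/\lambda)$. Consider the cases
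\begin{enumerate}[label=(\alph*),nosep]
\item $\epsilon\le\lambda^{1/12}/(2\Lambda^3)$ and $T_0=e^{\Lambda/2}$;
\item $\lambda^{1/10}\le\epsilon\le\sqrt\lambda/\gamma$ and $T_0=e^{\Lambda/2}$;
\item $\epsilon$ is arbitrary and $T_0=1/(100\eta\lambda\epsilon^2)$.
\end{enumerate}
In each case there are a model satisfying Assumptions~\ref{a:smooth} and~\ref{a:eta} with $\nu=1/2$, and a point $\theta_0$ with $L(\theta_0)\le\lambda$, such that with probability at least $0.99$ no $\theta_k$ with $k\le T_0$ is $(\epsilon,\gamma)$-stationary for $\frac1\lambda\tilde L$. The parameters $n,d,\ell_f,\rho_f,\kappa_f$ are absolute constants in (a) and (c), and at most $\poly(\Lambda)$ in (b).
\end{theorem}

For small $\lambda$, cases (a) and (b) together cover all $\lambda\ge\min\{(2\Lambda^3\epsilon)^{12},\epsilon^2\gamma^2\}$. In that range the algorithm can fail for a time that is superpolynomial in $1/\lambda$. For smaller $\lambda$, case (c) applies. Hence every polynomially small noise level, that is, $\lambda\le(\epsilon\gamma)^c$ with $c>0$ fixed, needs $\tilde\Omega(\eta^{-1}(\epsilon^{-14}+\epsilon^{-4}\gamma^{-2}))$ steps in the worst case.

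\section{Proof Sketch}\label{sec:sketch}

We first replace $\theta_k$ by a nearby sequence $x_k$ that follows gradient descent on $\tilde L$ with much weaker noise. We then cut the trajectory of $x_k$ into windows, each of which either lowers $\tilde L$ or stays near a stationary point.

The constant $K$ is chosen last. No hidden constant depends on it, and we always take it large compared with the hidden constants. The basic scale $s>0$ is defined by
\[
s^2=K\bigl(\lambda^{(1+\delta)/2}+\epsilon\sqrt\lambda\bigr).
\]
Condition \eqref{eq:lambda} implies $\lambda\le K^{-100}\epsilon^2$, and direct substitution gives
\begin{equation}\label{eq:s}
\lambda\le s^2/K,\quad s^5\le K^{-20}\lambda\epsilon^3,\quad s\le K^{-7}\epsilon,\quad s^2\le K^{-20}\epsilon\gamma,\quad\sqrt\lambda\le K^{-20}\gamma .
\end{equation}
If $\delta\le1/3$, then also $\lambda\le s^3$.

\subsection{Local Coupling}

The field $\nabla R$ need not be Lipschitz, so we smooth it. Let
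\[
q_0=\sum_a\Bigl(H_a(2-\eta G)^{-1}g_a+\tfrac12g_a\tr\bigl[H_a(2-\eta G)^{-1}\bigr]\Bigr).
\]
This field is bounded and Lipschitz on $\R^d$. At points where $\|r\|\lesssim s$ we have $\eta\nabla^2L\preceq(2-\nu/2)I$, and therefore
\begin{equation}\label{eq:R}
|R|\lesssim1,\qquad\nabla R=\tfrac12\nabla^3L\bigl[(2-\eta\nabla^2L)^{-1}\bigr]=q_0+O(s).
\end{equation}
Let $q$ be the convolution of $q_0$ with a standard mollifier of radius $s$. Then $q=q_0+O(s)$, $\|Dq\|\lesssim1$ and $\|D^2q\|\lesssim1/s$. Define one step of regularized gradient descent by
\[
\Phi(\theta)=\theta-\eta\nabla L(\theta)-\eta\lambda q(\theta).
\]

The effect of one noise vector after $j$ further steps is measured by the weight
\[
\alpha_j=(1+\eta j)^{-1/2}\quad\text{if }\delta\le\tfrac13,\qquad\alpha_j=\exp(-\nu s_0^2\eta j/4)\quad\text{if }\delta>\tfrac13,
\]
where $s_0$ comes from Lemma~\ref{lem:gap}. Let $m$ be the largest integer with $\alpha_m\ge K_0s$, where the constant $K_0$ is fixed in Proposition~\ref{prop:path}. Then $\alpha_m\lesssim s$. The central estimate compares one step of SGD with one step of $\Phi$, after both have been followed by $j$ steps of $\Phi$.

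\begin{proposition}\label{prop:step}
Let $\|r(x)\|\le s^2$ and $\|\theta-x\|\le s/2$. Let $z$ be a random vector with $\|z\|\lesssim1$, $\|\E z\|\lesssim\omega s$ and $\|\E zz^T-I\|\lesssim s$, and put $\theta^+=\theta-\eta\nabla L(\theta)+\omega J(\theta)^Tz$. For $0\le j\le m$, the difference $\Delta=\Phi^j(\theta^+)-\Phi^{j+1}(\theta)$ satisfies
\[
\|\Delta\|\lesssim\omega\alpha_j,\qquad\|\E\Delta\|\lesssim\omega^2\alpha_j .
\]
\end{proposition}

We define $x_k$ as the prediction of $\theta_k$ made $m$ steps earlier:
\[
x_k=\Phi^k(\theta_0)\quad(k\le m),\qquad x_k=\Phi^m(\theta_{k-m})\quad(k\ge m).
\]

\begin{lemma}\label{lem:couple}
There are random vectors $\chi_k$ with $\|\chi_k\|\lesssim\omega s$ such that, with probability at least $1-\zeta$, the following holds for every $k\le2T$ with $\max_{i\le k}\|r(x_i)\|\le s^2$.
\begin{enumerate}[label=(\roman*)]
\item $\|\theta_k-x_k\|\lesssim\sqrt\lambda$.
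\item $x_{k+1}=x_k-\eta\nabla\tilde L(x_k)+\chi_k+O(\eta\lambda s)$.
\item $\nabla^2L(x_k)$ has an orthonormal eigenbasis such that, for each of its eigenpairs $(h,e)$ and all $k\le i<j\le2T$,
\[
\Bigl|\sum_{l=i}^{j-1}c_l\langle e,\chi_l\rangle\Bigr|^2\lesssim\lambda s^2\min\Bigl\{\eta(j-i),\frac1{|h|}\Bigr\},\qquad
c_l=\begin{cases}(1-\eta h)^{j-1-l},&h\ge0,\\(1-\eta h)^{i-1-l},&h<0.\end{cases}
\]
\end{enumerate}
\end{lemma}

Passing from $\theta_k$ to $x_k$ thus makes the regularizer explicit and shrinks the noise by a factor $s$.

\subsection{Global Convergence}

Define the gradient threshold, window length, decrease per window, radius and Taylor error by
\[
\sG=\frac{\lambda\epsilon}2,\quad\sT=\Bigl\lceil\frac{Ks^2}{\eta\lambda\epsilon^2}\Bigr\rceil,\quad t=\eta\sT,\quad\sF=t\sG^2,\quad\sR=Kt\sG,\quad\sB=s\sR^2+\lambda s .
\]
The ceiling changes $t$ by at most a factor $2$, so $K^2s^2/(2\epsilon)\le\sR\le K^2s^2/\epsilon$. From \eqref{eq:s} we get
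\begin{equation}\label{eq:window}
\begin{gathered}
ts^2\ge1,\qquad\sT\le T,\qquad\sF\le\lambda,\qquad\sR\le K^{-5}\min(s,\gamma),\qquad\sB\le\sG/K,\\
\sR^2=K^2t\sF,\qquad\lambda s^2+\sR^4+t\sB^2\lesssim\sF/K .
\end{gathered}
\end{equation}
The last bound uses $\sR^4\le ts^2\sR^4\le t\sB^2$.

\begin{lemma}\label{lem:window}
Work on the event of Lemma~\ref{lem:couple}. Let $k_0<T$, $\max_{i\le k_0}\|r(x_i)\|\le s^2$ and $\|r(x_{k_0})\|\le s^2/2$. There is $\tau\in[1,\sT]$ such that $\|r(x_i)\|\le s^2$ for $i<k_0+\tau$, $\|x_{k_0+\tau}-x_{k_0}\|\le s$, and one of the following holds.
\begin{enumerate}[nosep]
\item[(D)] $\tilde L(x_{k_0+\tau})\le\tilde L(x_{k_0})-\nu\sF/16$.
\item[(S)] $\tau=\sT$, $\tilde L(x_{k_0+\tau})\le\tilde L(x_{k_0})+O(\sF/K)$, and $\theta_i$ is $(\epsilon,\gamma)$-stationary for $k_0\le i<k_0+\tau$.
\end{enumerate}
If $\delta>0$, then also $\|r(x_{k_0+\tau})\|\le s^2/2$.
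\end{lemma}

Appendix~\ref{app:proofs} proves Proposition~\ref{prop:step} and both lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\|r(x_0)\|^2\le2C_0\lambda^{1+\delta}\le s^4/4$ and $\tilde L(x_0)\lesssim\lambda$. Apply Lemma~\ref{lem:window} to consecutive windows, beginning at $k_0=0$. At most $T/\sT+1$ of them have type (S). Together these raise $\tilde L$ by at most $O((\eta T\sG^2+\sF)/K)=O(\lambda)$.

Let $x$ be the endpoint of a window, and let $N_D$ count the windows of type (D) up to that endpoint. Since $|R(x)|\lesssim1$,
\[
L(x)+N_D\,\nu\sF/16\lesssim\lambda .
\]
If $\delta=0$, this gives $\|r(x)\|\lesssim\sqrt\lambda\le s^2/K$, so $\|r(x)\|\le s^2/2$. If $\delta>0$, the lemma gives the same bound. We can therefore continue until the windows cover $[0,T)$. Those of type (D) contain at most $N_D\sT\lesssim\lambda/(\eta\sG^2)\lesssim T/K$ steps, which is below $T/100$. All other iterates are $(\epsilon,\gamma)$-stationary.
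\end{proof}

\paragraph{Comparison with earlier arguments.}
\begin{itemize}[leftmargin=*]
\item \citet{dml} subtract an Ornstein--Uhlenbeck process and treat $E=\nabla^2L-G$ as an error. We keep $E$ in the derivatives of $\Phi^j$ and in the quadratic model of each window, which allows $L$ to be of order $\lambda$. From their paper we take the identification of the drift with $\nabla R$ and the use of weak contraction bounds.
\item The map $\Phi^m$ is a finite-time, regularized analogue of the gradient flow limit map of \cite{katz,lwa}. It needs no manifold of minimizers. The telescoping sum in Lemma~\ref{lem:couple} is a discrete form of the classical Alekseev--Gr\"obner formula.
\item Stopping at the exit from a ball, and splitting the Hessian by sign, follow the analysis of ordinary SGD by \citet{fang}. We use a ball adapted to $J$, which reduces the relevant Taylor error from $\sR^2$ to $s\sR^2$. Unstable directions are solved backward in time, as in the Lyapunov--Perron method.
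\end{itemize}

\section{Lower Bounds}\label{sec:lower}

This section explains the mechanism behind Theorem~\ref{thm:lower}(a). The proof is in Appendix~\ref{app:lower}. For $y\in\R^2$, a symmetric $2\times2$ matrix $Z$ and a small $\beta>0$, consider the cubic
\begin{equation}\label{eq:P}
P(y,Z)=\frac{\|y\|^2}{8\beta}+\frac12y^TZy-\beta\tr\Bigl(Z-\frac{Z^2}2+\frac{Z^3}3\Bigr).
\end{equation}
Its gradients are $\nabla_yP=y/(4\beta)+Zy$ and $\nabla_ZP=\frac12yy^T-\beta(I-Z+Z^2)$. For a unit vector $e\perp y$,
\begin{equation}\label{eq:nocrit}
e^T(\nabla_ZP)e\le-\beta\bigl(1-\|Ze\|+\|Ze\|^2\bigr)\le-3\beta/4 .
\end{equation}
So the gradient of $P$ is bounded away from zero, because $yy^T$ has rank at most one.

Now add unit noise to the gradient flow in $y$. Near $Z=0$, the time average of $\frac12yy^T$ is close to $\beta I$, which has rank two. The averaged drift of $Z$ is then about $-\beta(Z-Z^2)$, and this holds $Z$ near zero. The force exerted by $y$ is of the log-determinant type computed for isotropic noise in \cite{lwa}. We embed $P$ in a square loss at length scale $\lambda^{5/12}$, where the gradient of $L/\lambda$ is about $\lambda^{1/12}\nabla P$. One extra coordinate removes all stationary points out to a constant distance.

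\section{Discussion}\label{sec:disc}

\subsection{Where the Exponent Comes From}

Without a KL inequality, the residual at the reference points can be as large as $s^2\approx\sqrt\lambda$. In directions where $J$ has singular values of order $s$, the terms $G$ and $E$ are then comparable and can cancel. The noise in these directions has variance $\lambda s^2$ per unit of time $\eta k$. A gradient of size $\lambda\epsilon$ overtakes this noise only after a distance $s^2/\epsilon$. Over that distance the cubic terms change the gradient by $s\,(s^2/\epsilon)^2$. Requiring this to be below $\lambda\epsilon$ gives $\lambda\lesssim\epsilon^{12}$, and Theorem~\ref{thm:lower}(a) shows that the requirement cannot be avoided.

\subsection{The Role of the KL Inequality}

Implicit regularization does not depend on a KL inequality. The inequality keeps the residual smaller, which permits more noise and hence a shorter run. In particular, the exponent $14$ is valid uniformly over models of arbitrarily high degeneracy. It also applies when the data can only be fitted up to loss $O(\lambda)$.

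\appendix

\section{Limitations}

We treat the square loss without momentum, and the guarantee is first order. The polynomial dependence on $n$, $d$ and the smoothness parameters is not optimized. The lower bounds concern label noise SGD and the class $\delta=0$, and the hard models depend on $\lambda$. We do not claim that the exponents for $\delta>0$ are optimal. For $\delta>1/3$, the degree of the hidden polynomials grows as $\delta\downarrow1/3$, although the case $\delta=1/3$ of the theorem then remains available.

\section{Missing Proofs}\label{app:proofs}

\subsection{Local Coupling}

Fix $x$ with $\|r(x)\|\le s^2$. In the next two proofs, $J,G,g_a,H_a$ are evaluated at $x$ and $A=I-\eta G$, so $\|A\|\le1$. For a vector or matrix $X$ put
\[
|X|_j=\|X\|+\|JX\|/\alpha_j .
\]
We use $s\le\alpha_j\le1$ for $j\le m$, and $\alpha_j\lesssim\alpha_{j+1}$, without comment.

\begin{proposition}\label{prop:path}
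Let $K_0$ be a sufficiently large constant. Let $\|p-x\|\le s$, $p_j=\Phi^j(p)$ and $M_{j,i}=D\Phi^{j-i}(p_i)$. For $0\le i\le j\le m$,
\[
\|p_j-x\|\le2s,\qquad|M_{j,i}-A^{j-i}|_{j-i}\lesssim\frac s{\alpha_{j-i}},\qquad|(M_{j,i}-A^{j-i})J^T|_{j-i}\lesssim s .
\]
In particular, $|M_{j,i}|_{j-i}\lesssim1$ and $|M_{j,i}J^T|_{j-i}\lesssim\alpha_{j-i}$.
\end{proposition}

\begin{proof}
The hidden constants in this proof do not depend on $K_0$. Let $u_l=p_l-x$, and assume inductively that $|u_l-A^lu_0|_l\le s$ for $l<j$. By Lemma~\ref{lem:weights}(a), we then have $\|u_l\|\le2s$, $\|Ju_l\|\lesssim s\alpha_l$ and $\|r(p_l)\|\lesssim s\alpha_l$. Hence
\[
\nabla L(p_l)=Gu_l+J^T(r(p_l)-Ju_l)+(J(p_l)-J)^Tr(p_l)=Gu_l+J^TO(s^2)+O(s^2\alpha_l).
\]
By Lemma~\ref{lem:weights}(d) with $b=0$, the two error terms contribute $O(s^2/\alpha_j)$ to $|u_j-A^ju_0|_j$. The term $\eta\lambda q$ contributes $O(\lambda\eta\sum_{l<j}\alpha_l/\alpha_j)$, which is $O(s^2/\alpha_j)$ by Lemma~\ref{lem:weights}(c). Since $s^2/\alpha_j\le s/K_0$, the induction closes for large $K_0$.

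Next write $D\Phi(p_l)=A-\eta W_l$. With $Y_l=J(p_l)-J=O(s)$,
\[
W_l=J^TY_l+Y_l^TJ+Y_l^TY_l+E(p_l)+\lambda Dq(p_l)=J^TY_l+Y_l^TJ+O(s\alpha_l).
\]
Fix $i$. Let $X_l=M_{i+l,i}$ and $b=0$, or $X_l=M_{i+l,i}J^T$ and $b=1$. In both cases $X_{l+1}=AX_l-\eta W_{i+l}X_l$. Assume that $|X_l-A^lX_0|_l\le\alpha_l^b$ for $l<k$, where $k\le m-i$. Then $|X_l|_l\lesssim\alpha_l^b$. As $\alpha_{i+l}\le\alpha_l$,
\[
W_{i+l}X_l=J^TO(s\alpha_l^b)+O(s\alpha_l^{b+1}).
\]
Lemma~\ref{lem:weights}(d) gives $|X_k-A^kX_0|_k\lesssim s\alpha_k^{b-1}\le\alpha_k^b/K_0$. This closes the second induction and proves both bounds.
\end{proof}

From now on $K_0$ is fixed and is absorbed into the hidden constants.

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let
\[
v=\theta^+-\Phi(\theta)=\omega J(\theta)^Tz+\omega^2q(\theta)=\omega\bigl(J^Tz+O(s)\bigr).
\]
We have $\Phi(\theta)-x=A(\theta-x)+O(s^2)$ and $\|v\|\lesssim\omega\lesssim s/\sqrt K$. So Proposition~\ref{prop:path} applies at every point $p$ of the segment from $\Phi(\theta)$ to $\theta^+$. At such a point the chain rule gives
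\begin{equation}\label{eq:second}
D^2\Phi^j(p)[v,v']=-\eta\sum_{i<j}M_{j,i+1}\,\mathcal T_i[M_{i,0}v,M_{i,0}v'],\qquad\mathcal T_i=\nabla^3L(p_i)+\lambda D^2q(p_i).
\end{equation}
Since $\|p_i-x\|\le2s$, $\|r(p_i)\|\lesssim s$ and $\lambda/s\le s$,
\begin{equation}\label{eq:third}
\mathcal T_i[u,u']=\sum_a\bigl(H_au\,\langle g_a,u'\rangle+H_au'\langle g_a,u\rangle\bigr)+J^TO(\|u\|\|u'\|)+O(s\|u\|\|u'\|).
\end{equation}
Proposition~\ref{prop:path} also gives
\begin{equation}\label{eq:Mv}
M_{i,0}v=\omega\bigl(A^iJ^Tz+O(s)\bigr),\qquad JM_{i,0}v=\omega\bigl(JA^iJ^Tz+O(s\alpha_i)\bigr).
\end{equation}
These two vectors are $O(\omega\alpha_i)$ and $O(\omega\alpha_i^2)$, respectively.

\emph{The first derivative is nearly constant on the segment.} For a unit vector $v'$, \eqref{eq:third} gives $\mathcal T_i[M_{i,0}v,M_{i,0}v']=O(\omega\alpha_i^2)+J^TO(\omega\alpha_i)$. By Lemma~\ref{lem:weights}(b), the sum \eqref{eq:second} is then $O(\omega\eta\sum_{i<j}(\alpha_i^2+\alpha_{j-1-i}\alpha_i))=O(\omega)$. Thus $M_{j,0}=M+O(\omega)$ on the segment, where $M=D\Phi^j(\Phi(\theta))$ does not depend on $z$.

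\emph{The second derivative.} Let $N_i=\sum_aH_aA^iJ^Tzz^TJA^ig_a$, so that $\|N_i\|\lesssim\alpha_i^3$. By \eqref{eq:third} and \eqref{eq:Mv},
\[
\mathcal T_i[M_{i,0}v,M_{i,0}v]=\omega^2\bigl(2N_i+J^TO(\alpha_i^2)+O(s\alpha_i^2)\bigr).
\]
The two error terms contribute $O(\omega^2\eta\sum_{i<j}(\alpha_{j-1-i}+s)\alpha_i^2)=O(\omega^2\alpha_j)$ to \eqref{eq:second}.

In the main term we replace $M_{j,i+1}$ by $M_{j,0}$. From $I-A^{i+1}=J^T\eta\sum_{l\le i}JA^l$ we obtain
\[
M_{j,i+1}-M_{j,0}=M_{j,i+1}(I-M_{i+1,0})=M_{j,i+1}\bigl(J^TO(1/\alpha_i)+O(s/\alpha_i)\bigr)=O(\alpha_{j-1-i}/\alpha_i).
\]
The replacement therefore costs $O(\omega^2\eta\sum_{i<j}\alpha_{j-1-i}\alpha_i^2)=O(\omega^2\alpha_j)$. Put $N=\eta\sum_{i<j}N_i=O(1)$. Since $\omega\lesssim\alpha_j$, we have shown that $D^2\Phi^j(p)[v,v]=-2\omega^2MN+O(\omega^2\alpha_j)$ on the whole segment. Taylor's formula with integral remainder gives
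\[
\Delta=M(v-\omega^2N)+O(\omega^2\alpha_j).
\]
Together with \eqref{eq:Mv}, this proves $\|\Delta\|\lesssim\omega\alpha_j$.

\emph{The mean.} We have $\E v=\omega^2(q_0(x)+O(s))$. The identity $\eta\sum_{i<j}A^iGA^i=(2-\eta G)^{-1}(I-A^{2j})$ and the bound $\|A^{2j}g_a\|\lesssim\alpha_j$ give
\[
\E N=\sum_aH_a(2-\eta G)^{-1}g_a+O(\alpha_j)=q_0(x)+J^TO(1)+O(\alpha_j).
\]
Hence $\E(v-\omega^2N)=\omega^2(J^TO(1)+O(\alpha_j))$. The claim follows from $\|M\|\lesssim1$ and $\|MJ^T\|\lesssim\alpha_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Let $\mathcal F_k$ be the $\sigma$-field of the first $k$ steps. Call $k$ \emph{good} if $\|r(x_k)\|\le s^2$ and $\|\theta_k-x_k\|\le s/2$. This event lies in $\mathcal F_k$. Condition \eqref{eq:lambda} gives $K\le1/\lambda$ and $\epsilon^2\ge\lambda$, so $\log T\lesssim1$.

\emph{Truncation.} At a good time, $z_k$ is $B^{-1/2}$ times a sum of $B$ independent centered vectors of norm $O(1)$. By Lemma~\ref{lem:conc} there is a constant $C_1$ with
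\[
\E\bigl[(1+\|z_k\|^2)\mathbf 1\{\|z_k\|>C_1\}\mid\mathcal F_k\bigr]\le\min\{\omega\lambda,\zeta/(6T)\}.
\]
Modify the algorithm by replacing $z_k$ with $0$ whenever $k$ is good and $\|z_k\|>C_1$. With probability at least $1-\zeta/2$, this changes none of the first $2T+1$ steps. We analyze the modified process, whose noise satisfies the hypotheses of Proposition~\ref{prop:step} at good times. For $j\le m$ let
\[
\Delta_{k,j}=\mathbf 1\{k\text{ good}\}\bigl(\Phi^j(\theta_{k+1})-\Phi^{j+1}(\theta_k)\bigr).
\]

\emph{Part (i).} Let $S_k=\sum_{i=(k-m)_+}^{k-1}\Delta_{i,k-1-i}$. By Proposition~\ref{prop:step} and Lemma~\ref{lem:weights}(b), the conditional means of the summands add up to
\[
O\Bigl(\lambda\eta\sum_{l<m}\alpha_l\Bigr)=O(\lambda/s)=O(\sqrt\lambda).
\]
The squared bounds on the centered summands add up to $O(\lambda\eta\sum_{l<m}\alpha_l^2)=O(\lambda)$. Lemma~\ref{lem:conc} and a union bound give $\|S_k\|\lesssim\sqrt\lambda$ for all $k\le2T$, with probability at least $1-\zeta/4$.

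If all times before $k$ are good, the sum telescopes to $S_k=\theta_k-x_k$. Since $\sqrt\lambda\le s/\sqrt K$, induction shows that every $k\le2T$ with $\max_{i\le k}\|r(x_i)\|\le s^2$ is good and satisfies (i).

\emph{Part (ii).} For $k<m$ we have $x_{k+1}=\Phi(x_k)$, and we set $\chi_k=0$. For $k\ge m$ we set $\chi_k=\Delta_{k-m,m}-\E[\Delta_{k-m,m}\mid\mathcal F_{k-m}]$. If $k-m$ is good, then $x_{k+1}=\Phi(x_k)+\Delta_{k-m,m}$. Now (ii) and $\|\chi_k\|\lesssim\omega s$ follow from Proposition~\ref{prop:step}, $\alpha_m\lesssim s$ and \eqref{eq:R}.

\emph{Part (iii).} Condition on $\mathcal F_{(k-m)_+}$. This fixes $x_k$ and an eigenbasis, and $(\chi_l)_{l\ge k}$ remains a martingale difference sequence. If $\|r(x_k)\|\le s^2$, then $\eta h\le2-\nu/2$, and summing a geometric series gives
\begin{equation}\label{eq:coef}
|c_l|\le1,\qquad\eta\sum_{l=i}^{j-1}|c_l|\lesssim\min\{\eta(j-i),1/|h|\}.
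\end{equation}
Apply Lemma~\ref{lem:conc} with a union bound over $k,i,j,e$, allowing failure probability $\zeta/4$.
\end{proof}

\subsection{Global Convergence}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
The argument is deterministic. Let $x=x_{k_0}$, and evaluate $r,J,G,E$ and $H=\nabla^2L=G+E$ at $x$. Note that $\|E\|\lesssim s^2$. Define
\[
\|u\|_*=\|u\|+\frac{\|Ju\|}s,\qquad Q(u)=\langle\nabla\tilde L(x),u\rangle+\tfrac12u^THu,\qquad\rho(u)=r(x+u)-r-Ju .
\]

\emph{Step 1: Taylor expansions.} Let $\|u\|\le s$. Then $\rho(u)=O(\|u\|^2)$, and
\[
(J(x+u)-J)^Tr=Eu+O(s^2\|u\|^2),\qquad\langle r,\rho(u)\rangle=\tfrac12u^TEu+O(s^2\|u\|^3).
\]
Also $\nabla R(x+u)=\nabla R(x)+O(s)$ by \eqref{eq:R}. Substituting $r(x+u)=r+Ju+\rho(u)$ into $\nabla L$ and $L$ gives
\begin{align}
\nabla\tilde L(x+u)&=\nabla Q(u)+J^T\rho(u)+O(s\|u\|\|u\|_*+\lambda s),\label{eq:grad}\\
\tilde L(x+u)-\tilde L(x)&=Q(u)+O\bigl((s\|u\|^2+\lambda s)\|u\|_*\bigr).\label{eq:val}
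\end{align}

\emph{Step 2: the window.} Let $u_k=x_{k_0+k}-x$. Let $\tau$ be the smaller of $\sT$ and the first $k$ with $\|u_k\|_*>\sR$. For $k<\tau$ we have $\|r(x+u_k)\|\le s^2/2+O(s\sR)\le s^2$, so Lemma~\ref{lem:couple} applies at these times. By its part (ii),
\begin{equation}\label{eq:onestep}
\|u_{k+1}-u_k\|\lesssim\|r(x+u_k)\|+\lambda+\omega s\lesssim s^2 .
\end{equation}
Hence $\|u_\tau\|\le2\sR\le s$. By \eqref{eq:grad}, for $k<\tau$,
\[
u_{k+1}=u_k-\eta\nabla Q(u_k)+\chi_{k_0+k}+\eta\varphi_k,\qquad\varphi_k=J^TO(\sR^2)+O(\sB).
\]
An eigenpair $(h,e)$ of $H$ has $\|Je\|^2\le|h|+O(s^2)$, so $|\langle e,\varphi_k\rangle|\lesssim\sqrt{|h|}\,\sR^2+\sB$.

\emph{Step 3: removing the forcing.} Let $\xi_0,\dots,\xi_\tau$ solve $\xi_{k+1}=(I-\eta H)\xi_k+\chi_{k_0+k}+\eta\varphi_k$, with the boundary conditions
\[
\langle e,\xi_0\rangle=0\ \text{ if }h\ge0,\qquad\langle e,\xi_\tau\rangle=0\ \text{ if }h<0 .
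\]
Thus $\langle e,\xi_k\rangle$ is the sum of $(1-\eta h)^{k-1-l}\langle e,\chi_{k_0+l}+\eta\varphi_l\rangle$ over $0\le l<k$ when $h\ge0$. When $h<0$, it is minus the same sum over $k\le l<\tau$. Put $t_h=\min\{\eta\tau,1/|h|\}$. Lemma~\ref{lem:couple}(iii) holds for all index pairs simultaneously, so it applies to the random time $\tau$. Together with \eqref{eq:coef} and \eqref{eq:window} it gives
\[
\langle e,\xi_k\rangle^2\lesssim\lambda s^2t_h+t_h^2(|h|\sR^4+\sB^2)\le t_h(\lambda s^2+\sR^4+t\sB^2)\lesssim t_h\sF/K .
\]
Writing $|H|$ for the matrix absolute value, we conclude that
\begin{equation}\label{eq:xi}
\|\xi_k\|^2\lesssim\eta\tau\sF/K,\qquad\xi_k^T|H|\xi_k\lesssim\sF/K\qquad(0\le k\le\tau).
\end{equation}
The sequence $\bar u_k=u_k-\xi_k$ is exact gradient descent on $Q$. Define
\[
\sD=\eta\sum_{k<\tau}\|\nabla Q(\bar u_k)\|^2 .
\]

\emph{Step 4: displacement.} Let $w=\bar u_\tau-\bar u_0$. By Cauchy--Schwarz, $\|w\|^2\le\eta\tau\sD$. For $h>0$ put $\kappa=|1-\eta h|<1$. Then $\eta h\sum_{k<\tau}\kappa^k\lesssim1$ and $\sum_{k<\tau}\kappa^k\le2\sum_{k<\tau}\kappa^{2k}$, so
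\[
h\langle e,w\rangle^2\le h\Bigl(\eta\sum_{k<\tau}\kappa^k\Bigr)^2\langle e,\nabla Q(\bar u_0)\rangle^2\lesssim\eta\sum_{k<\tau}\langle e,\nabla Q(\bar u_k)\rangle^2 .
\]
Hence $w^TH_+w\lesssim\sD$, where $H_+$ is the positive part of $H$. Since $G\preceq H_++O(s^2)I$ and $s^{-2}\le t$, every vector $u$ satisfies $\|u\|_*^2\lesssim\|u\|^2+t\,u^TH_+u$. As $u_\tau=w+\xi_\tau-\xi_0$, we obtain
\begin{equation}\label{eq:disp}
\|u_\tau\|^2\lesssim\eta\tau(\sD+\sF/K),\qquad\|u_\tau\|_*^2\lesssim t(\sD+\sF/K),\qquad\|\xi_k\|_*^2\lesssim t\sF/K .
\end{equation}
Recall that $\sR^2=K^2t\sF$. It follows that $\|\xi_k\|_*\le\sR$, and that $\|u_\tau\|_*>\sR$ forces $\sD\ge\sF$.

\emph{Step 5: descent.} Since $\eta H\preceq(2-\nu/2)I$, we have $Q(\bar u_\tau)-Q(\bar u_0)\le-\nu\sD/4$. Using $Q(u_0)=0$ and \eqref{eq:xi},
\[
Q(u_\tau)=Q(\bar u_\tau)-Q(\bar u_0)+\langle\nabla Q(\bar u_\tau),\xi_\tau\rangle-\langle\nabla Q(\bar u_0),\xi_0\rangle+O(\sF/K).
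\]
The vector $\xi_\tau$ lies in the span of the eigenvectors with $h\ge0$. The component of $\nabla Q(\bar u_k)$ in that span has nonincreasing norm, so at $k=\tau$ its norm is at most $\sqrt{\sD/(\eta\tau)}$. The vector $\xi_0$ lies in the span of the eigenvectors with $h<0$. There the norm is nondecreasing, so the same bound holds at $k=0$. By \eqref{eq:xi}, both inner products are $O(\sqrt{\sD\sF/K})$.

At $u=u_\tau$, the error in \eqref{eq:val} is $O(\sB\|u_\tau\|_*)=O(\sqrt{(\sF/K)(\sD+\sF/K)})$. Young's inequality now gives
\begin{equation}\label{eq:descent}
\tilde L(x+u_\tau)-\tilde L(x)\le-\nu\sD/8+O(\sF/K).
\end{equation}
If $\sD\ge\sF$, the right side is at most $-\nu\sD/16$, and (D) holds.

\emph{Step 6: a nearby point with small gradient.} Choose $k<\tau$ with $\|\nabla Q(\bar u_k)\|^2\le\sD/(\eta\tau)$. By Step 4, $\|\bar u_k\|_*\le2\sR$. Let $J^\sharp=J^T(JJ^T+s^2I)^{-1}$, so that $\|J^\sharp\|\le1/s$ and $\|JJ^\sharp\|\le1$. If $\|u\|_*\le3\sR$, then $\|J^\sharp\rho(u)\|_*\lesssim\sR^2/s\le K^{-5}\sR$. By Brouwer's theorem there is $u^*$ with
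\[
u^*=\bar u_k-J^\sharp\rho(u^*),\qquad\|u^*\|_*\le3\sR .
\]
Since $J^T-HJ^\sharp=(s^2I-E)J^\sharp=O(s)$, equation \eqref{eq:grad} gives
\[
\nabla\tilde L(x+u^*)=\nabla Q(\bar u_k)+(J^T-HJ^\sharp)\rho(u^*)+O(\sB)=\nabla Q(\bar u_k)+O(\sB).
\]
Consequently
\begin{equation}\label{eq:ustar}
\|\nabla\tilde L(x+u^*)\|\le\sqrt{\sD/(\eta\tau)}+\sG .
\end{equation}
Suppose that $\sD<\sF$. Then $\tau=\sT$ by Step 4, and the right side of \eqref{eq:ustar} is at most $2\sG=\lambda\epsilon$. Each $\theta_i$ with $k_0\le i<k_0+\tau$ is within $4\sR+O(\sqrt\lambda)\le\gamma$ of $x+u^*$. Together with \eqref{eq:descent}, this proves (S).

\emph{Step 7: the residual when $\delta>0$.} We may assume that $L(x+u_\tau)>L(x)$, since otherwise the last claim of the lemma is immediate. We first show that $\sD\lesssim\lambda^2\eta\tau$. If $\sD<\sF$, this holds because $\tau=\sT$ and $\sG\le\lambda$. If $\sD\ge\sF$, it follows from \eqref{eq:descent} and \eqref{eq:disp}, which give
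\[
0<L(x+u_\tau)-L(x)\le-\nu\sD/16+O(\lambda\|u_\tau\|)\le-\nu\sD/16+O(\lambda\sqrt{\eta\tau\sD}).
\]
By \eqref{eq:ustar}, $\|\nabla L(x+u^*)\|\lesssim\lambda$. As $L(x+u^*)\lesssim s^4$, the KL inequality applies and gives $\|r(x+u^*)\|\lesssim\lambda^{(1+\delta)/2}\le s^2/K$. Hence $\|r(x+u_{\tau-1})\|\lesssim s^2/K+s\sR\lesssim s^2/K$. By the first inequality in \eqref{eq:onestep}, the last step has length $O(s^2/\sqrt K)$. Therefore $\|r(x+u_\tau)\|\le s^2/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix $O(\cdot)$ and $\lesssim$ hide absolute constants only, $o(1)$ refers to $\lambda\to0$, and $s=\lambda^{1/4}$. We specify a model by its residual map $r$, taking $f_i=\sqrt n\,r_i$ and all labels equal to zero.

In (a) and (b) we follow the process until it leaves a region on which $\|r\|=O(\sqrt\lambda)$. In that region we replace $z_k$ by $0$ if $\|z_k\|>C\sqrt{n\Lambda}$. By Lemma~\ref{lem:conc}, for a large absolute $C$ this happens with probability at most $e^{-\Lambda}$ per step. So with probability $1-o(1)$ it does not happen before time $T_0$. The truncation changes the first two moments of $z_k$ by less than any power of $\lambda$. Because $\eta\ge\lambda$, these changes are absorbed in the drift errors below.

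\subsection{Case (a)}

\emph{The model.} Let $\beta=\Lambda^{-3}$, $\varrho=\lambda^{1/6}$ and $w_*=\lambda^{1/5}$. Fix a smooth $\Psi:\R\to[-2,2]$ with $\Psi(u)=u$ for $|u|\le1$ and $\Psi(u)=1$ for $|u|\ge2$. Define $\psi$ by $\psi(0)=0$ and $\psi'(w)=\lambda^{1/12}\Psi(w/w_*)$.

Write $\theta=(sv,w)\in\R^6$, where $w\in\R$, $v=(v_y,v_Z)$, $v_y\in\R^2$, and $v_Z$ is a symmetric $2\times2$ matrix with the Frobenius norm. For $\|\theta\|\le1$ let $r=s^2F\in\R^7$, where $F=(F_0,F_1,F_2,F_3)$ is given by
\begin{gather*}
F_0=1-\beta\varrho^2\tr v_Z+\tfrac12\Bigl(\frac\varrho{4\beta}-1\Bigr)\|v_y\|^2+\tfrac12(\beta\varrho-\beta^2)\|v_Z\|^2+w\|v\|^2+\psi(w),\\
F_1=v_y+\tfrac12v_Zv_y,\qquad F_2=\beta v_Z-\tfrac13v_Z^2,\qquad F_3=\|v\|^2 .
\end{gather*}
As a function of $\theta$, the map $r$ is a cubic polynomial with bounded coefficients plus the term $s^2\psi(w)$. The first three derivatives of that term are $O(s^2/w_*^2)=O(1)$. Multiply $r$ by a fixed smooth cutoff that equals $1$ on the unit ball and has compact support. Assumption~\ref{a:smooth} then holds with absolute constants, and Assumption~\ref{a:eta} holds for small $\eta_0$. We take $\theta_0=0$, so $L(\theta_0)=\lambda/2$.

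On the unit ball $L=\lambda U$, where $U=\frac12\|F\|^2$. Put $v=\varrho(y,Z)$ and $X=\|(y,Z)\|$. Expanding the squares, with $P$ as in \eqref{eq:P},
\[
U=\tfrac12+\varrho^3P(y,Z)+w\|v\|^2+\psi(w)+\tfrac12(F_0-1)^2+U_4(v),
\]
where $U_4$ is a quartic form with bounded coefficients. For $|w|\le2w_*$ we have $F_0-1=O(\varrho^2\|v\|+\|v\|^2+w_*)$ and $\nabla_vF_0=O(\varrho^2+\|v\|)$. Since $w_*/\varrho=\lambda^{1/30}$, it follows that
\begin{equation}\label{eq:UP}
\varrho^{-2}\nabla_vU=\nabla P(y,Z)+O\bigl(\lambda^{1/30}(1+X)+\varrho X^3\bigr)\qquad(|w|\le2w_*).
\end{equation}

\emph{No $\epsilon$-stationary point has $\|\theta\|\le2\gamma_0$.} For small $\gamma_0$ and $\eta_0$ we have $\eta\|\nabla^2L\|\le1$ on this ball. Hence $\|\nabla R\|\lesssim\|\nabla^3L\|\lesssim\|J\|+\|r\|\lesssim s(1+\|v\|)$. An $\epsilon$-stationary point in the ball would therefore satisfy
\begin{equation}\label{eq:crit}
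\max\{\|\nabla_vU\|/s,\ |\partial_wU|\}\le\tfrac12\beta\lambda^{1/12}+O(s+s\|v\|),\qquad\text{where }\partial_wU=F_0(\|v\|^2+\psi').
\end{equation}

We first show that $\|v\|\lesssim\lambda^{1/48}$. We may assume $\|v\|^2\ge4\lambda^{1/12}$. Then $\|v\|^2+\psi'\ge\|v\|^2/2$, so \eqref{eq:crit} gives
\[
|F_0\langle v,\nabla_vF_0\rangle|\lesssim|F_0|\|v\|^2\lesssim\lambda^{1/12}+s\|v\| .
\]
Each of $F_1$ and $F_2$ has the form $a+b$, with $a$ linear in $v$, $b$ quadratic, and $\|b\|\le\|v\|^2$. It contributes $\langle a+b,a+2b\rangle\ge-\|b\|^2/4$ to $\langle v,\nabla_vU\rangle$. The component $F_3$ contributes $2\|v\|^4$. Thus
\[
\langle v,\nabla_vU\rangle\ge\|v\|^4-O(\lambda^{1/12}+s\|v\|).
\]
By \eqref{eq:crit} and $s\|v\|\le1$, we get $\|v\|^4\lesssim\lambda^{1/12}+s\|v\|$. This implies $\|v\|\lesssim\lambda^{1/48}$.

It follows that $F_0=1+o(1)$. If $|w|\ge2w_*$, then $\partial_wU\ge\lambda^{1/12}/2$, which contradicts \eqref{eq:crit}. So \eqref{eq:UP} applies. Since $s/\varrho^2=\lambda^{-1/12}$ and $\varrho X\lesssim\lambda^{1/48}$,
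\begin{equation}\label{eq:critP}
\|\nabla P(y,Z)\|\le\beta/2+O\bigl(\lambda^{1/48}(1+X^2)\bigr).
\end{equation}
The cubic part of $P$ has gradient $\Gamma=(\Gamma_y,\Gamma_Z)=(Zy,\frac12yy^T-\beta Z^2)$. The identity $\frac12\|y\|^4=y^T\Gamma_Zy+\beta\|\Gamma_y\|^2$ gives $\|y\|^2\lesssim\|\Gamma\|$. Then $\beta Z^2=\frac12yy^T-\Gamma_Z$ gives $\beta\|Z\|^2\lesssim\|\Gamma\|$. So $\beta X^2\lesssim\|\Gamma\|$, whereas $\|\nabla P-\Gamma\|\lesssim1+X/\beta$. By \eqref{eq:critP} this forces $X\lesssim\beta^{-2}$. Substituting back into \eqref{eq:critP} gives $\|\nabla P\|\le\beta/2+o(\beta)$, which contradicts \eqref{eq:nocrit}.

\emph{The iterates stay near the origin.} We use the following consequence of Lemma~\ref{lem:conc}. Suppose that $W_0=0$ and that, before a stopping time,
\[
W_{k+1}=(1-\kappa)W_k+\kappa b_k+\sqrt\kappa\,\xi_k ,
\]
where $\kappa\in(0,1)$, $\|b_k\|\le b$, and the $\xi_k$ are martingale differences with $\|\xi_k\|\le c$. Then, with probability $1-o(1)$,
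\begin{equation}\label{eq:ou}
\|W_k\|\le b+O(c\sqrt\Lambda)
\end{equation}
for all $k\le T_0$ up to and including the stopping time. To see this, set $\xi_k=0$ from the stopping time on, unroll the recursion, and take a union bound over $k$.

Stop when the process leaves the region $\|y\|\le\Lambda^{-1/4}$, $\|Z\|\le1/2$, $|w|\le w_*$. Let $\hat\eta=\eta\lambda^{2/3}$, and let $z'$ and $z''$ be the blocks of $z_k$ that correspond to $F_1$ and $F_2$. In the region, \eqref{eq:sgd} and \eqref{eq:UP} give the updates
\begin{align*}
y^+&=y-\hat\eta\Bigl(\frac y{4\beta}+Zy+O(\lambda^{1/30})\Bigr)+\sqrt{\hat\eta}\,\bigl(z'+O(\varrho)z_k\bigr),\\
Z^+&=Z-\hat\eta\Bigl(\tfrac12yy^T-\beta(I-Z+Z^2)+O(\lambda^{1/30})\Bigr)+\sqrt{\hat\eta}\,\bigl(\beta z''+O(\varrho)z_k\bigr).
\end{align*}
All $O(\cdot)$ terms here are functions of the current state. We check the three boundaries in turn.

For $y$, apply \eqref{eq:ou} with $\kappa=\hat\eta/(4\beta)$, $b=O(\beta)$ and $c=O(\sqrt{\beta\Lambda})$. This gives $\|y\|=O(\Lambda^{-1/2})$.

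For $Z$, note that the increment of $yy^T$ has conditional mean
\[
-\hat\eta\Bigl(\frac{yy^T}{2\beta}-I+O(\|y\|^2+\lambda^{1/30})\Bigr)
\]
and centered part $O(\sqrt{\hat\eta\Lambda})$. The terms $\frac12yy^T-\beta I$ therefore cancel in the drift of $V=Z-\beta yy^T$. The increment of $V$ has conditional mean $-\hat\eta\beta(V-Z^2+o(1))$ and centered part $O(\beta\sqrt{\hat\eta\Lambda})$. Apply \eqref{eq:ou} with $\kappa=\hat\eta\beta$, $b=1/4+o(1)$ and $c=O(\sqrt{\beta\Lambda})$. This gives $\|V\|\le1/4+o(1)$, and hence $\|Z\|\le1/4+o(1)$.

For $w$, note that $\|v\|^2=O(\lambda^{1/3})$ and $F_0=1+o(1)$. Let $\kappa=\eta\lambda^{13/12}/w_*=\eta\lambda^{53/60}$. The increment of $w/w_*$ has conditional mean $-\kappa(w/w_*+o(1))$. Its centered part is $O(\omega s^2\lambda^{1/12}\sqrt\Lambda/w_*)=O(\sqrt\kappa\,\lambda^{53/120}\sqrt\Lambda)$. By \eqref{eq:ou}, $|w|/w_*=o(1)$.

These bounds would also hold at the exit time. So with probability $1-o(1)$ there is no exit up to time $T_0$. All these iterates then have $\|\theta_k\|\le\gamma_0$, and none is within $\gamma$ of an $\epsilon$-stationary point.

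\subsection{Case (b)}

Let $d=\lceil\Lambda^2\rceil$, $n=d+1$ and $\theta=sv\in\R^d$. For $\|\theta\|\le1/d$ let
\[
r=s^2\bigl(1-\tfrac12(1-\epsilon^2)\|v\|^2,\ v\bigr),\qquad\text{so that}\qquad\frac L\lambda=\frac12+\frac{\epsilon^2}2\|v\|^2+\frac{(1-\epsilon^2)^2}8\|v\|^4 .
\]
Cut $r$ off smoothly between the radii $1/d$ and $2/d$. We may then take $\ell_f$ to be an absolute constant and $\rho_f,\kappa_f\le\poly(\Lambda)$.

Put $Y=\epsilon\theta/\sqrt\lambda=\epsilon v/s$. On the ball $\|Y\|\le2\sqrt d$ we have $\|v\|^2/\epsilon^2\le4d\lambda^{1/10}$ and $\|\theta\|\le1/d$. On the same ball, $\|\nabla R\|\le\poly(\Lambda)s\le\epsilon$ and $\|\nabla L\|/\lambda\ge\epsilon\|Y\|$. So an $\epsilon$-stationary point in this ball has $\|Y\|\le2$. A distance $\gamma$ in $\theta$ is a distance at most $1$ in $Y$. Hence no point with $d/4\le\|Y\|^2\le d$ is $(\epsilon,\gamma)$-stationary.

Start from $\|Y_0\|^2=d/2$, where $L(\theta_0)\le\lambda$, and stop at the exit from this shell. With $\hat\eta=\eta s^2\epsilon^2$, the update is
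\[
Y^+=\bigl(1-\hat\eta(1+O(d\lambda^{1/10}))\bigr)Y+\sqrt{\hat\eta}\,\xi ,
\]
where $\|\xi\|\le\poly(\Lambda)$ and the conditional covariance of $\xi$ is $I+O(\lambda^{1/10})$. So $W=\|Y\|^2-d/2$ satisfies
\[
W^+=(1-2\hat\eta)W+o(\hat\eta)+\xi' ,
\]
where $\xi'$ is a martingale difference with conditional variance $O(\hat\eta d)$ and $|\xi'|\le s\poly(\Lambda)$. Unroll this recursion and apply Freedman's inequality with $u=\Lambda$. With probability $1-o(1)$, we get $|W_k|=O(\sqrt{d\Lambda})=o(d)$ for all $k\le T_0$ up to and including the exit time. There is therefore no exit up to time $T_0$.

\subsection{Case (c)}

Let $n=d=1$, $\theta_0=0$ and $r=\sqrt\lambda\,W$, where $W=1-4\epsilon\theta$. Then $R$ is constant and $|\tilde L'|/\lambda=4\epsilon|W|$. If $\gamma_0\le1/10$, every $(\epsilon,\gamma)$-stationary point has $|W|\le1/4+4\epsilon\gamma<3/4$.

With $\kappa=16\eta\lambda\epsilon^2$, the update is $W_{k+1}=(1-\kappa)W_k+16\epsilon^2\omega\sqrt\lambda\,z_k$, where $z_k$ has variance $1$. For $k\le T_0$ we have $(1-\kappa)^k\ge0.84$. The martingale $(1-\kappa)^{-k}W_k$ starts at $1$ and has variance $O(\lambda)$ up to time $T_0$. By Kolmogorov's maximal inequality, $W_k\ge3/4$ for all $k\le T_0$ with probability $1-O(\lambda)$. \qed

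\section{Weak Contraction Bounds and Additional Lemmas}

We return to the conventions of Sections~\ref{sec:setup} and~\ref{sec:sketch}. The first lemma is used only when $\delta>1/3$. It expresses the fact that a degenerate zero of a sum of squares is at least as flat as a quartic, whose KL exponent is $\delta=1/3$.

\begin{lemma}\label{lem:gap}
Let Assumptions~\ref{a:smooth} and~\ref{a:kl} hold with $\delta>1/3$, and let $c=1/(32(1+\rho_f))$. There is $s_0\in(0,\min(1,\ell_f)]$ with $1/s_0\lesssim1$ such that the following holds whenever $\|r(x)\|\le cs_0^2$. No positive singular value of $J(x)$ lies in $[\sqrt{\|r(x)\|/c},\,s_0]$, and $L(x)\le2s_0^{-2}\|\nabla L(x)\|^2$.
\end{lemma}

\begin{proof}
Evaluate $r$ and $J$ at $x$, and let $\rho(u)=r(x+u)-r-Ju$, so that $\|\rho(u)\|\le\rho_f\|u\|^2/2$. Take $0<h\le s_0$ with $\|r\|\le ch^2$, and put
\[
J^\sharp=J^T(JJ^T+h^2I)^{-1},\qquad\Pi=I-JJ^\sharp=h^2(JJ^T+h^2I)^{-1}.
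\]
Let $w\in\R^n$ satisfy $\|w\|\le ch^2$ and $\|J^Tw\|\le h\|w\|$. On the ball $\|u\|\le2ch$ we have $\|\rho(u)\|\le ch^2/16$. Since $\|J^\sharp\|\le1/(2h)$, the map $u\mapsto J^\sharp(w-r-\rho(u))$ sends this ball into itself. At a fixed point $u$,
\[
r(x+u)=(I-\Pi)w+\Pi(r+\rho(u)).
\]
As $\|J^T\Pi\|\le h/2$, we get $\|\nabla L(x+u)\|\le\|J^Tr(x+u)\|+\rho_f\|u\|\|r(x+u)\|\lesssim h^3$. For small $s_0$ the KL inequality applies and gives $\|r(x+u)\|\lesssim h^{3(1+\delta)/2}$. The exponent exceeds $2$, so we can choose $s_0$, with $1/s_0\lesssim1$, to ensure $\|r(x+u)\|\le ch^2/16$. Then
\[
\|(I-\Pi)w+\Pi r\|\le ch^2/8 .
\]
The choice $w=0$ gives $\|\Pi r\|\le ch^2/8$. If $h$ were a singular value, we could take $w$ to be a corresponding left singular vector of norm $ch^2$. Then $(I-\Pi)w=w/2$, and we would get $ch^2/2\le ch^2/4$. This proves the first claim.

For the second claim, assume $r\ne0$ and take $h^2=\|r\|/c$, so that $\|\Pi r\|\le\|r\|/8$. On the eigenspaces of $JJ^T$ with eigenvalue below $h^2$ we have $\Pi\succeq I/2$. The component of $r$ in them therefore has norm at most $\|r\|/4$. All other eigenvalues exceed $s_0^2$, so $\|J^Tr\|\ge s_0\|r\|/2$.
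\end{proof}

For $\delta\le1/3$, part (a) of the next lemma is a form of the weak contraction bounds in \cite{dml}.

\begin{lemma}\label{lem:weights}
Let $\|r(x)\|\le s^2$, $J=J(x)$, $A=I-\eta J^TJ$ and $j\le m$. The following bounds hold with constants that do not depend on $K_0\ge1$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\|A^jJ^T\|\lesssim\alpha_j$ and $\|JA^jJ^T\|\lesssim\alpha_j^2$.
\item $\eta\sum_{l<j}\alpha_{j-1-l}^a\alpha_l^b\lesssim\alpha_j^{a+b-2}$ for $a,b\in\{0,1,2\}$.
\item $\lambda\eta\sum_{l<m}\alpha_l\lesssim s^2$.
\item Let $b\in\{0,1\}$ and $F>0$. If $\|\varphi_l\|\le F\alpha_l^b$ and $\|\psi_l\|\le F\alpha_l^{b+1}$ for $l<j$, then $w=\eta\sum_{l<j}A^{j-1-l}(J^T\varphi_l+\psi_l)$ satisfies $|w|_j\lesssim F\alpha_j^{b-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A singular value $h$ of $J$ satisfies $\eta h^2\le2-\nu$, so $|1-\eta h^2|\le1-\nu\eta h^2/2$. It suffices to show that $h^be^{-\nu\eta jh^2/2}\lesssim\alpha_j^b$ for $b=1,2$. If $\delta\le1/3$, maximize over $0\le h\le\ell_f$. If $\delta>1/3$, Lemma~\ref{lem:gap} shows that either $h\lesssim s\le\alpha_j$, or $h\ge s_0$. In the latter case the exponential is at most $\alpha_j^2$.

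(b) If $\delta\le1/3$, split the sum at $j/2$. On each half, one of the two weights is $O(\alpha_j)$. The other is summed using $\eta\sum_{l<j}\alpha_l^b\lesssim\alpha_j^{b-2}$, where the case $b=2$ uses $\log(1+\eta m)\le2\log(1/s)\lesssim1$. If $\delta>1/3$, then $\eta m\lesssim1$, and each summand is $O(\alpha_j^{\min(a,b)})$. This suffices because $\min(a,b)\ge a+b-2$.

(c) If $\delta\le1/3$, the left side is $O(\lambda/\alpha_m)=O(\lambda/s)$, and $\lambda\le s^3$. If $\delta>1/3$, it is $O(\lambda)$, and $\lambda\le s^2$.

(d) By (a),
\[
\|w\|\lesssim F\eta\sum_{l<j}\bigl(\alpha_{j-1-l}\alpha_l^b+\alpha_l^{b+1}\bigr),\qquad
\|Jw\|\lesssim F\eta\sum_{l<j}\bigl(\alpha_{j-1-l}^2\alpha_l^b+\alpha_{j-1-l}\alpha_l^{b+1}\bigr).
\]
Now apply (b).
\end{proof}

Finally, we record the two martingale inequalities used above.

\begin{lemma}[\citet{pinelis}; \citet{freedman}]\label{lem:conc}
Let $X_1,\dots,X_k$ be martingale differences in a Euclidean space, and let $u>0$. If $\|X_l\|\le c_l$ for deterministic $c_l$, then
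\[
\Bigl\|\sum_lX_l\Bigr\|\le\Bigl(2u\sum_lc_l^2\Bigr)^{1/2}
\]
with probability at least $1-2e^{-u}$. If the $X_l$ are real, $|X_l|\le c$, and their conditional variances sum to at most $V$, then $|\sum_lX_l|\le\sqrt{2Vu}+cu$ with probability at least $1-2e^{-u}$.
\end{lemma}

\end{document}
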